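\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\te}{\tilde{\eta}}
\newcommand{\he}{\hat{\eta}}

\title{Proving the Convergence of FedPFT without a Drift Lemma\\ via Centered Local Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Federated Learning (FL) with heterogeneous data, local models drift away from the global model between communications. Non-convex convergence proofs usually bound this drift in a separate lemma, insert the bound into a descent inequality, and shrink the step size until the extra gradient terms can be absorbed. The analysis of FedPFT by Wu et al.\ has this form. We show that the drift lemma is unnecessary. Once each local gradient is shifted by its client's offset at the start of the round, the descent inequality contains a negative square that cancels the unknown part of the drift. The resulting proof has three short steps and no recursion over local updates. It allows client sampling and biased gradients, and it covers every effective step size up to $1/(2L)$. It yields the convergence theorem of FedPFT with explicit constants, and it removes both the exponential dependence on the number of local steps and the auxiliary step-size cap.
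\end{abstract}

\section{Introduction}

Federated Learning (FL) \cite{fedavg} trains a shared model by letting clients take several local steps and then averaging the results. When client data differ, Personalized Federated Learning also keeps some parameters private. FedPFT \cite{fedpft} is such a method, with prompts as the private parameters. Its main theorem treats smooth non-convex objectives and gradient errors of size at most $\delta$. After $T$ rounds, it bounds the mean squared gradient by an initialization term of order $T^{-1}$, a drift term of order $T^{-2/3}$, a sampling term of order $T^{-1/2}$, and a floor of order $\delta^2$.

Much of the proof in \cite{fedpft} is spent on client drift. A recursion for the distance between local and global models is unrolled over the $R$ local steps, at a cost of $2^R$. The resulting bound contains the global gradient, which must then be absorbed under an additional step-size restriction. Related analyses avoid the exponential loss but follow the same plan.

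Our starting point is that \textbf{the drift does not have to be estimated in terms of the problem parameters}. A client moves far only if its local gradients are large, and the descent inequality has a negative term that grows with those gradients. Heterogeneity prevents a direct comparison of the two. We restore the comparison by subtracting one fixed vector per client and round. The subtraction takes place in the proof, and the algorithm is unchanged.

This paper makes two contributions.
\begin{itemize}
\item We prove a convergence bound for constant step sizes (Theorem~\ref{thm:main}) using only smoothness, convexity of the square, the triangle inequality, and the variance of a sample mean.
\item We deduce a rate that does not depend on $R$ (Corollary~\ref{cor:rate}), and from it the bound in the form printed in \cite{fedpft} (Corollary~\ref{cor:printed}). The heterogeneity assumption in that paper admits two readings, and we cover both.
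\end{itemize}

\section{Related Work}

\noindent\textbf{Analyses based on a drift lemma.} Karimireddy et al.\ \cite{scaffold} obtain rates of the above shape for FedAvg by unrolling a drift recursion. The analyses of pFedMe \cite{pfedme} and PRIOR \cite{prior} add inexact local solvers, and Theorem~2 of \cite{pfedme} is the closest predecessor of the FedPFT theorem. Wang et al.\ \cite{fednova} instead solve an inequality that has the total drift on both sides. Jhunjhunwala et al.\ \cite{fedvarp} adapt that analysis to sampling without replacement. Recent work \cite{abc} weakens the noise and heterogeneity assumptions, with separate lemmas for the drift and for the dissimilarity along local trajectories. Rates without a factor $2^R$ are thus already known in closely related settings, and our step-size tuning is the standard one from this literature. What differs here is the proof of the one-round inequality.

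\medskip
\noindent\textbf{Analyses that keep the negative square.} Paying for stale iterates with the negative squared gradients in the descent inequality is an established technique. Lian et al.\ \cite{lian} use it for asynchronous SGD, and Zhou and Cong \cite{kavg} use it for local SGD; see also \cite{fradin}. The argument of \cite{kavg} is the closest to ours in method, and its step-size condition has the same quadratic form. However, the workers in \cite{lian,kavg} share one objective. Centering lets us apply their idea to heterogeneous, sampled clients. Our handling of gradient bias by polarization follows the analysis of biased SGD \cite{biased}.

\medskip
\noindent\textbf{Gradient correction methods.} DANE \cite{dane} and SCAFFOLD \cite{scaffold} correct local updates by the difference between the local and global gradients, or by an estimate of it. We borrow this correction as a change of variables for the uncorrected algorithm. We claim only the combination of this change of variables with the cancellation above, which we have not seen elsewhere.

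\section{Methodology}

Consider a round that starts at $w$, and let $a=\nabla F(w)$ be the global gradient. The first-order term of the descent inequality is handled by the polarization identity
\begin{equation}\label{eq:polar}
-2\langle a,z\rangle=\|z-a\|^2-\|a\|^2-\|z\|^2 ,
\end{equation}
and the proof depends on the choice of $z$.
\begin{enumerate}
\item If $z$ is the averaged update, the negative term $-\|z\|^2$ is too small to pay for the drift. Clients can travel far in opposite directions while their average stays still.
\item If $z$ is an individual local gradient $g_{i,r}$, the negative term is large enough. But $z-a$ then contains the offset $u_i=\nabla F_i(w)-a$, which does not shrink with the step size.
\item We take the \emph{centered local gradient} $z=g_{i,r}-u_i$. Now $z-a$ consists only of drift and gradient error, while $z$ still controls the client's movement up to the known offset $u_i$. The offsets have mean zero, so they drop out of the expected first-order term.
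\end{enumerate}

\section{Theoretical Analysis}

\subsection{Problem Setup}

There are $N\ge2$ clients. In FedPFT, $w\in\mathbb{R}^d$ collects the shared parameters, and $F_i(w)$ is the loss of client $i$ minimized over its prompts. Put $F=\frac1N\sum_iF_i$ and $\Delta=F(w^{(0)})-\inf F<\infty$.

We use the model of training that is analyzed in \cite{fedpft}. In round $t$, a set $\mathcal S_t$ of $S$ clients is drawn uniformly without replacement, independently of the past, and
\begin{equation}\label{eq:update}
w^{(t)}_{i,0}=w^{(t)},\qquad
w^{(t)}_{i,r+1}=w^{(t)}_{i,r}-\eta\, g^{(t)}_{i,r}\quad(0\le r<R),\qquad
w^{(t+1)}=\frac1S\sum_{i\in\mathcal S_t}w^{(t)}_{i,R}.
\end{equation}
As in that paper, the effects of mini-batches, inexact prompts and alternating updates are included in the approximate gradients $g^{(t)}_{i,r}$. We write
\[
\te=\eta R,\qquad q=\frac{N/S-1}{N-1}\in[0,1],\qquad
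G_T=\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(w^{(t)})\|^2 .
\]
Thus $G_T=\E\|\nabla F(w^{(\bar t)})\|^2$ for a uniformly random round $\bar t$.

\subsection{Propositions}

Both propositions are classical.

\begin{proposition}[Elementary inequalities]
If $\nabla F$ is $L$-Lipschitz, then
\begin{equation}\label{eq:smooth}
F(w+h)\le F(w)+\langle\nabla F(w),h\rangle+\tfrac L2\|h\|^2 .
\end{equation}
For real $x,y$ and $0<\theta<1$,
\begin{equation}\label{eq:young}
(x+y)^2\le \frac{x^2}{\theta}+\frac{y^2}{1-\theta}.
\end{equation}
\end{proposition}
\begin{proof}
For \eqref{eq:smooth}, integrate $\nabla F$ along the segment from $w$ to $w+h$. For \eqref{eq:young}, use convexity of the square at the points $x/\theta$ and $y/(1-\theta)$.
\end{proof}

\begin{proposition}[Variance of a sample mean]\label{prop:sample}
Let $u_1,\dots,u_N$ be vectors with sum zero, and let $\bar u$ be their mean over a uniform $S$-subset. Then $\E\bar u=0$ and $\E\|\bar u\|^2=\frac qN\sum_i\|u_i\|^2$.
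\end{proposition}
\begin{proof}
Each index is drawn with probability $S/N$, so $\E\bar u=0$. Each pair is drawn with probability $\frac{S(S-1)}{N(N-1)}$, and $\sum_{i\ne j}\langle u_i,u_j\rangle=-\sum_i\|u_i\|^2$. Hence
\[
\E\|\bar u\|^2=\frac1{S^2}\Big(\frac SN-\frac{S(S-1)}{N(N-1)}\Big)\sum_i\|u_i\|^2=\frac qN\sum_i\|u_i\|^2.\qedhere
\]
\end{proof}

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla F_i$, and hence $\nabla F$, is $L$-Lipschitz, where $L>0$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{as:var}
For all $w$, $\ \frac1N\sum_i\|\nabla F_i(w)-\nabla F(w)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Gradient error]\label{as:err}
Every local step satisfies $\|g^{(t)}_{i,r}-\nabla F_i(w^{(t)}_{i,r})\|\le\delta$. The errors may be biased and may depend on one another and on $\mathcal S_t$.
\end{assumption}

Assumptions~\ref{as:smooth} and~\ref{as:err} are those of \cite{fedpft}. The heterogeneity assumption there is named and used as a variance bound, but it is printed without squares, as $\frac1N\sum_i\|\nabla F_i(w)-\nabla F(w)\|\le\sigma_F$. Since $\sum_i\|u_i\|^2\le(\sum_i\|u_i\|)^2$ for any vectors $u_i$, either reading implies Assumption~\ref{as:var} with
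\begin{equation}\label{eq:kappa}
\sigma=\kappa\sigma_F,\qquad
\kappa=\begin{cases}1&\text{for the variance reading,}\\ \sqrt N&\text{for the first-moment reading.}\end{cases}
\end{equation}
Appendix~\ref{app:printed} shows that no proof can avoid the factor $\sqrt N$ in the second case.

\subsection{Theorem and Discussion}

\begin{theorem}[Convergence with a constant step size]\label{thm:main}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:err} hold and that $\lambda:=L\te>0$ satisfies $\theta:=\lambda+\lambda^2<1$. Then for every $T\ge1$,
\[
G_T\le\frac{2\Delta}{\te T}+\frac{(\delta+\lambda\sigma)^2+\lambda q\sigma^2}{1-\theta}.
\]
In particular, every $0<\te\le\frac1{2L}$ is allowed, and then $\frac1{1-\theta}\le4$.
\end{theorem}

\begin{proof}
Fix a round, condition on the past, and drop the index $t$. Let $w$ and $w^+$ be the global models before and after the round, and set
\[
a=\nabla F(w),\qquad u_i=\nabla F_i(w)-a,\qquad v_{i,r}=g_{i,r}-u_i .
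\]
For an array $z=(z_{i,r})$ indexed by $i\in\mathcal S$ and $0\le r<R$, let $\bar z$ be its mean and let $\|z\|_*=\big(\E\frac1{SR}\sum_{i,r}\|z_{i,r}\|^2\big)^{1/2}$ be its $L^2$ norm. Put $V=\|v\|_*$. All expectations are finite, because finitely many steps with Lipschitz gradients and bounded errors stay in a bounded set. By \eqref{eq:update}, Jensen's inequality, Assumption~\ref{as:var} and Proposition~\ref{prop:sample},
\begin{equation}\label{eq:facts}
w^+=w-\te(\bar v+\bar u),\qquad \E\|\bar v\|^2\le V^2,\qquad
\|u\|_*\le\sigma,\qquad \E\bar u=0,\qquad \E\|\bar u\|^2\le q\sigma^2 .
\end{equation}

\noindent\emph{Step 1: local smoothness.} Since $v_{i,r}-a=g_{i,r}-\nabla F_i(w)$,
\[
\|v_{i,r}-a\|\le\delta+L\|w_{i,r}-w\|\le\delta+\frac{\lambda}{R}\sum_{s=0}^{R-1}\|g_{i,s}\| .
\]
Take $L^2$ norms, apply Jensen's inequality to the mean over $s$, and use $g=v+u$:
\begin{equation}\label{eq:local}
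\|v-a\|_*\le\delta+\lambda\|g\|_*\le\lambda V+\delta+\lambda\sigma .
\end{equation}

\noindent\emph{Step 2: descent.} By \eqref{eq:smooth} and \eqref{eq:facts}, then \eqref{eq:polar} with $z=v_{i,r}$, and finally \eqref{eq:local},
\begin{align*}
\frac2{\te}\big(\E F(w^+)-F(w)\big)
&\le-2\,\E\langle a,\bar v\rangle+\lambda\,\E\|\bar v+\bar u\|^2\\
&=-\|a\|^2-V^2+\|v-a\|_*^2+\lambda\,\E\|\bar v+\bar u\|^2\\
&\le-\|a\|^2-V^2+\big(\lambda V+(\delta+\lambda\sigma)\big)^2+\lambda\big(V+\sqrt q\,\sigma\big)^2 .
\end{align*}
The last term comes from \eqref{eq:facts} and the triangle inequality in $L^2$.

\smallskip
\noindent\emph{Step 3: cancellation.} Apply \eqref{eq:young} to the last two squares. The total coefficient of $V^2$ becomes $-1+(\lambda^2+\lambda)/\theta=0$, and what remains is
\[
\frac2{\te}\big(\E F(w^+)-F(w)\big)\le-\|\nabla F(w)\|^2+\frac{(\delta+\lambda\sigma)^2+\lambda q\sigma^2}{1-\theta}.
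\]
Take total expectations and average over $t<T$. The left side telescopes and is at least $-2\Delta/(\te T)$.
\end{proof}

It remains to choose the step size. We assume $\Delta>0$, since otherwise $w^{(0)}$ is already a minimizer.

\begin{corollary}[Convergence rate of FedPFT]\label{cor:rate}
Under Assumptions~\ref{as:smooth}--\ref{as:err}, fix any cap $0<\eta_0\le\frac1{2L}$ and take
\begin{equation}\label{eq:step}
\te=\min\Big\{\eta_0,\ \Big(\frac{\Delta}{L^2\sigma^2T}\Big)^{1/3},\ \Big(\frac{\Delta}{Lq\sigma^2T}\Big)^{1/2}\Big\},
\end{equation}
omitting entries with zero denominator. Then for every $T\ge1$,
\begin{equation}\label{eq:rate}
G_T\le\frac{2\Delta}{\eta_0T}+10\Big(\frac{L\sigma\Delta}{T}\Big)^{2/3}+6\sigma\sqrt{\frac{qL\Delta}{T}}+8\delta^2 .
\end{equation}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives $G_T\le\frac{2\Delta}{\te T}+8L^2\sigma^2\te^2+4Lq\sigma^2\te+8\delta^2$. Bound $1/\te$ by the sum of the reciprocals of the entries in \eqref{eq:step}. In the second and third terms, bound $\te$ by the second and third entries, respectively.
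\end{proof}

The theorem of \cite{fedpft} is stated with the cap $\te\le\min\{\frac1{2L},\he\}$, where $\he=\frac{q\sigma_F^2}{24\cdot2^R}-1$, so it presupposes $\he>0$. Its proof tunes $\te$ below this cap, and its conclusion is $G_T=\mathcal O(B_T)$ with
\[
B_T=\frac{\Delta}{\he T}
+\frac{2^{R/3}L^{1/3}(R\sigma_F^2+\delta^2)^{1/3}\Delta^{2/3}}{T^{2/3}R^{1/3}}
+\frac{\sigma_F\sqrt{L(N/S-1)\Delta}}{\sqrt{TN}}+\delta^2 .
\]
This follows from \eqref{eq:rate} by comparing terms.

\begin{corollary}[The bound in its printed form]\label{cor:printed}
Assume the hypotheses of \cite{fedpft}, under either reading in \eqref{eq:kappa}, with $\he>0$. Choose $\te$ by \eqref{eq:step} with $\eta_0=\min\{\frac1{2L},\he\}$. Then
\begin{align*}
G_T&\le30\,\kappa\,B_T&&\text{for all }T\ge L\Delta/(q^3\sigma^2),\\
G_T&\le10\,\kappa\max\{1,\,L\he,\,(L/2^R)^{1/3}\}\,B_T&&\text{for all }T\ge1 .
\end{align*}
\end{corollary}
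\begin{proof}
Note that $\he>0$ forces $q\sigma>0$, and that $q\le2(N/S-1)/N$. The four terms of \eqref{eq:rate} are therefore at most the four terms of $B_T$ multiplied by
\[
\max\{2,4L\he\},\qquad 10\kappa^{2/3}(L/2^R)^{1/3},\qquad 6\sqrt2\,\kappa,\qquad 8,
\]
respectively. This proves the second bound. For the first, put $x=L\Delta/T\le q^3\sigma^2$. Both $x$ and $(\sigma x)^{2/3}$ are then at most $\sigma\sqrt{qx}$. Since $\frac{2\Delta}{\eta_0T}\le\frac{2\Delta}{\he T}+4x$, \eqref{eq:rate} gives
\[
G_T\le\frac{2\Delta}{\he T}+20\sigma\sqrt{qx}+8\delta^2\le30\kappa B_T.\qedhere
\]
\end{proof}

\begin{remark}
The cap $\he$ plays no role in the argument. With $\eta_0=\frac1{2L}$, the bound \eqref{eq:rate} does not involve $R$. It also applies under full participation, where $q=0$ and $\he=-1$. Assumption~\ref{as:err} is needed only in $L^2$, so a conditional mean-square bound on the gradient errors would suffice.
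\end{remark}

\section{Comparison with Existing Proofs}

Table~\ref{tab:compare} compares the ways in which the one-round inequality is obtained. The works \cite{fedvarp,abc} also treat unbiased stochastic noise, which we leave out of the comparison. Even with exact gradients, the earlier proofs first solve for the drift and then absorb the multiple of $\|\nabla F(w)\|^2$ that this produces. Our proof has neither stage. Its only fact about a local trajectory is that the displacement is at most the sum of the step lengths, and it never estimates the unknown $V$. It also applies the sampling formula only to the fixed vectors $u_i$, so it needs no virtual trajectories for idle clients.

\begin{table}[ht]
\centering\small
\caption{Structure of the one-round analysis, specialized to plain server averaging and exact gradients.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Analysis & Treatment of drift & Cap on $\te$\\
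\midrule
Wu et al.\ \cite{fedpft} & unrolled recursion, then absorption & $\min\{1/(2L),\he\}$\\
Jhunjhunwala et al.\ \cite{fedvarp} & drift bound as in \cite{fednova}, then absorption & $1/(24L)$\\
Wang et al.\ \cite{abc} & drift and dissimilarity lemmas, then absorption & $1/(8L)$\\
\midrule
Theorem~\ref{thm:main} & cancellation of $V^2$ & any value below $(\sqrt5-1)/(2L)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The convergence theorem of FedPFT follows from one use of the descent inequality, polarized at the centered local gradients. The negative square that appears covers the unknown part of both the client drift and the second-order term. This removes the drift lemma, together with the factor $2^R$ and the step-size cap that came from it.

\appendix

\section{Further Discussion on the Printed Bound}\label{app:printed}

Corollary~\ref{cor:printed} makes three things explicit that the $\mathcal O$-statement in \cite{fedpft} leaves open. One example shows that each is forced by the problem. Nothing in this appendix is used in the proofs above.

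Fix $S<N$, $R\ge1$ and $\sigma_F$ with $\he>0$. On the real line, let $F_i(w)=\frac L2w^2+b_iw$, where $b_1=-b_2=b$ and all other $b_i$ vanish. Use exact gradients and $0<\te\le\frac1{2L}$. Then $F(w)=\frac L2w^2$.

\paragraph{The step size must be tuned.} Take $b=\sigma_F$, which satisfies both readings of the heterogeneity assumption, and $w^{(0)}\neq0$. For fixed $T$, $G_T\to2L\Delta$ as $\te\to0$, whereas $B_T\to0$ as $T\to\infty$. So the bound cannot hold uniformly over all step sizes below the cap.

\paragraph{For small $T$, the constant must depend on the parameters.} In the same example, $G_1=2L\Delta$ for every step size. If $L\to\infty$ with $\Delta$ and the other parameters fixed, then $B_1=\mathcal O(\sqrt L)$. So no absolute constant works for all $T\ge1$. The bound \eqref{eq:rate} does not have this defect.

\paragraph{The first-moment reading costs a factor of order $\sqrt N$.} Take $b=N\sigma_F/2$, so that $\frac1N\sum_i|b_i|=\sigma_F$. By Proposition~\ref{prop:sample}, the sample mean $\bar b$ has mean zero and variance $s^2=qN\sigma_F^2/2$. Start at $w^{(0)}=s/L$, so that $L\Delta=s^2/2$. With $\mu=1-(1-L\eta)^R\in(0,1)$, one round maps $Lw$ to $(1-\mu)Lw-\mu\bar b$. Hence $m_t=\E|F'(w^{(t)})|^2$ satisfies
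\[
m_0=s^2,\qquad m_{t+1}=(1-\mu)^2m_t+\mu^2s^2 .
\]
Since $m_1\le m_0$, this sequence is nonincreasing. If $m_T\ge s^2/2$, then $G_T\ge s^2/2$. Otherwise, summing $m_{t+1}\ge(1-2\mu)m_t+\mu^2s^2$ over $t<T$ gives
\[
2\mu TG_T\ge \tfrac12s^2+T\mu^2s^2\ge\sqrt{2T}\,\mu s^2 .
\]
In both cases $G_T\ge s^2/(2\sqrt T)$. The third term of $B_T$ is at most $s^2/\sqrt{NT}$, and the other terms are $o(T^{-1/2})$. Therefore $\liminf_{T\to\infty}G_T/B_T\ge\sqrt N/2$, however the step size is chosen as a function of $T$.

\section{Limitations and Future Work}

Like the theorem in \cite{fedpft}, our result concerns the update model \eqref{eq:update} under the stated assumptions. We do not verify these assumptions for a particular network or prompt optimizer. We also treat all gradient error as possible bias. For unbiased, independent noise, analyses such as \cite{scaffold,fedvarp,abc} replace the floor $\delta^2$ by a vanishing term. Recovering that refinement would require separating the noise from the centered gradients.

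\end{document}
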